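\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\range}{range}

\title{\bf A Short Convergence Proof for the Distributed Computation of Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(1/N^2)$ rate of the distributed Wasserstein barycenter algorithm of Uribe, Dvinskikh, Dvurechensky, Gasnikov and Nedi\'c. It consists of Pinsker's inequality and one telescoping sum. Their main theorem bounds a duality gap and a consensus error. We prove the first bound in a stronger form: the gap is nonpositive after every round. The second bound is false as printed, because of an incorrect estimate of the dual solution. We correct that estimate and prove a consensus bound that is asymptotically sharp within a factor of two on every instance.
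\end{abstract}

\section{Introduction}

Optimal transport compares two probability distributions by the cost of rearranging one into the other. The associated mean is the Wasserstein Barycenter (WB)~\cite{AC}. With an entropy penalty~\cite{Cuturi}, the WB problem has a smooth dual with explicit gradients~\cite{CP}. This makes first-order methods attractive when the distributions are stored at different nodes of a network.

Uribe et al.~\cite{U} apply Nesterov's method~\cite{N83}, in its linear coupling form~\cite{AO}, to this dual. Their main result, \cite[Theorem~3]{U}, counts the communication rounds needed for a small duality gap and a small consensus error. Its proof imports the dual formulas of~\cite{CP}, the duality between strong convexity and smoothness, a primal-dual convergence theorem, a bound on the iterates, and a bound on the dual solution.

Several analyses of related methods are available. Anikin et al.~\cite{Anikin} use the same step sizes as~\cite{U}. They minimize an accumulated linear model over a ball, and bound the gap at an average of the dual iterates, whereas~\cite{U} outputs the last one. The analyses in~\cite{D16,D18,Kroshnin} use other step sizes, defined by a quadratic recursion. The shortest general argument we know is Pe\~na's induction on the convex conjugate~\cite{Pena}. It takes smoothness as an input and also relies on that recursion, which the steps of~\cite{U} do not satisfy. Its invariant, like ours, is an excessive gap inequality in the sense of~\cite{N05,TC}.

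Our proof works directly with the vectors that the agents compute. Pinsker's inequality gives one estimate per round, and a weighted sum of these estimates telescopes. The argument needs no formula for the dual function, no smoothness theorem, no estimate sequence or mirror descent lemma, no bound on the iterates, and no strong duality.

The printed theorem cannot be proved in full, because part of it is false. Its proof first obtains a round count in terms of the norm $R$ of the dual solution, and then estimates $R$ using the minimum degree of the graph. We prove the gap claim for every number of rounds. We prove the consensus claim under the count in terms of $R$, with the constant $16$ improved to $8$. The estimate of $R$ is wrong, and the printed consensus claim fails on a path with ten nodes. We give a correct estimate in its place.

Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:results} contains the algorithm and the convergence proof. Section~\ref{sec:examples} shows sharpness and gives the counterexamples, and Section~\ref{sec:end} concludes.

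\textbf{Notation:} Superscripts index agents, subscripts index rounds, and $[v]_a$ is a coordinate of $v$. A vector $v\in\R^{mn}$ has blocks $v^1,\dots,v^m\in\R^n$, where $m,n\ge2$. It is a \emph{consensus vector} if its blocks are equal. The probability simplex in $\R^n$ is $\Delta$. The product $\circ$, quotients, $\exp$ and $\log$ act entrywise, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise norms. We read $\varepsilon/0$ as $+\infty$.

\section{Problem Statement}\label{sec:problem}

This section fixes the transport cost, the network model and the dual problem, all as in~\cite{U}.

\subsection{Entropy Regularized Transport}

Let $M\in\R_+^{n\times n}$ be a symmetric cost matrix and let $\gamma>0$. For $p,q\in\Delta$, let $U(p,q)$ be the set of nonnegative matrices with row sums $p$ and column sums $q$. With $0\log0=0$, define
\[
\mathcal W_\gamma(p,q)=\min_{X\in U(p,q)}C(X),\qquad
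C(X)=\sum_{a,b}X_{ab}\,(M_{ab}+\gamma\log X_{ab}).
\]
The function $\mathcal W_\gamma(\cdot,q)$ is bounded. It is convex because $C$ is convex and the constraints are linear in $(X,p)$.

Put $K=\exp(-M/\gamma)$. Given $q\in\Delta$, the \emph{Gibbs plan} of $y\in\R^n$ is the matrix
\begin{equation}\label{eq:gibbs}
X_{ab}=\frac{e^{[y]_a/\gamma}\,K_{ab}\,[q]_b}{[Ke^{y/\gamma}]_b},
\qquad\text{with row sums}\qquad
P_q(y)=e^{y/\gamma}\circ K\Big(\frac{q}{Ke^{y/\gamma}}\Big).
\end{equation}
Its column sums are $q$, so $P_q(y)\in\Delta$.

\subsection{Barycenters over a Network}

Each node $i$ of a connected undirected graph with $m$ nodes and edge set $E$ holds a distribution $q^i\in\Delta$. Let $\bar W$ be the graph Laplacian and $\lambda_2$ its smallest positive eigenvalue. Let $d_{\max}$ and $d_{\min}$ be the largest and smallest degrees. Set
\[
W=\bar W\otimes I_n,\qquad L=d_{\max}/\gamma,\qquad B=W/L,\qquad
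|v|^2=\langle v,Bv\rangle=\|\sqrt Wv\|_2^2/L .
\]
The matrices $W$ and $\sqrt W$ have the same kernel, the consensus vectors, and the same range, $\{v:\sum_iv^i=0\}$. Since $\langle v,Wv\rangle=\sum_{\{i,j\}\in E}\|v^i-v^j\|_2^2\le2d_{\max}\|v\|_2^2$, we have
\begin{equation}\label{eq:lap}
\tfrac12|v|^2\le\gamma\|v\|_2^2 .
\end{equation}

For $x\in\Delta^m$ and $y\in\R^{mn}$, write
\[
F(x)=\sum_{i=1}^m\mathcal W_\gamma(x^i,q^i),\qquad
F^*(y)=\sup_{x\in\Delta^m}\{\langle y,x\rangle-F(x)\},\qquad
P(y)=\big(P_{q^i}(y^i)\big)_{i=1}^m .
\]
In~\cite{U}, $F$ and $F^*$ are denoted by $\mathcal W_{\gamma,\mathtt q}$ and $\mathcal W^*_{\gamma,\mathtt q}$. By definition,
\begin{equation}\label{eq:fenchel}
F(x)+F^*(y)\ge\langle y,x\rangle .
\end{equation}
The WB problem is to minimize $F$ over the consensus vectors in $\Delta^m$, and $p^*$ denotes its solution. The dual problem is to minimize $F^*(\sqrt Wy)$ over $y\in\R^{mn}$. We let $y^*$ be its solution of least norm, and set
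\[
R=\|y^*\|_2,\qquad g=\sqrt Wy^* .
\]
Thus $g$ minimizes $F^*$ on $\range W$. The existence of $p^*$ and $y^*$ is checked in Lemma~\ref{lem:radius}.

\section{Algorithm and Results}\label{sec:results}

We begin with two lemmas. The convergence rate rests on the first. The second serves to express $R$ through the data and the graph.

\subsection{An Inequality for One Round}

\begin{lemma}\label{lem:step}
Let $y\in\R^{mn}$, $p=P(y)$ and $w=y-Bp$. Then
\begin{gather}
F(x)\ge F(p)+\langle y,x-p\rangle+\gamma\|x-p\|_2^2\qquad\text{for all }x\in\Delta^m,\label{eq:growth}\\
F(p)+F^*(w)\le\langle w,p\rangle+\tfrac12|p|^2 .\label{eq:step}
\end{gather}
\end{lemma}

\begin{proof}
Fix an agent, drop its superscript, and discard the columns with $[q]_b=0$. For the Gibbs plan $X$, the number $M_{ab}+\gamma\log X_{ab}$ is $[y]_a$ plus a term that depends only on $b$. Every $Y\in U(x,q)$ has the same column sums as $X$, so
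\begin{equation}\label{eq:kl}
C(Y)=C(X)+\langle y,x-p\rangle+\gamma\,\KL(Y\|X),
\qquad \KL(Y\|X)=\sum_{a,b}Y_{ab}\log\frac{Y_{ab}}{X_{ab}} .
\end{equation}
Pinsker's inequality for probability distributions~\cite[Lemma~11.6.1]{CT} is the first step in
\[
\KL(Y\|X)\ge\tfrac12\|Y-X\|_1^2\ge\tfrac12\|x-p\|_1^2\ge\|x-p\|_2^2 .
\]
The last step holds because the entries of $x-p$ sum to zero, so that $\|x-p\|_\infty\le\frac12\|x-p\|_1$. Minimize over $Y$, use $C(X)\ge\mathcal W_\gamma(p,q)$, and add over the agents to get~\eqref{eq:growth}.

By \eqref{eq:growth} and~\eqref{eq:lap}, every $x\in\Delta^m$ satisfies
\[
F(p)+\langle w,x-p\rangle-F(x)\le-\langle Bp,x-p\rangle-\tfrac12|x-p|^2=\tfrac12|p|^2-\tfrac12|x|^2\le\tfrac12|p|^2 .
\]
The supremum over $x$ gives~\eqref{eq:step}.
\end{proof}

The zero sum of $x-p$ gains a factor of two, familiar from the Lipschitz constant $1/2$ of the softmax map~\cite{Nair}. This factor allows $d_{\max}$ in place of $\lambda_{\max}(W)$ in the step size.

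\subsection{The Size of the Dual Solution}

Estimates of the following kind appear in~\cite{LLZ} for general consensus problems and in~\cite{Kroshnin} for barycenters. We include a proof.

\begin{lemma}\label{lem:radius}
The vectors $p^*$ and $y^*$ exist and are unique, $p^*=P(g)$, and $g$ is the subgradient of $F$ at $p^*$ of least norm. Moreover,
\[
\lambda_2R^2\le\|g\|_2^2\le mn\|M\|_\infty^2/4 .
\]
\end{lemma}

\begin{proof}
Let $\Pi=(I_m-\frac1m\one\one^T)\otimes(I_n-\frac1n\one\one^T)$. This orthogonal projection commutes with $\sqrt W$, and it annihilates consensus vectors and vectors with constant blocks. For $v\in\range W$, it shifts the blocks by constants that sum to zero, so $F^*(\Pi v)=F^*(v)$. The continuous convex function $F^*(v)\ge\sum_i\max_a[v^i]_a-m\|M\|_\infty$ is coercive on $\range\Pi$. Hence the dual solutions form a nonempty closed convex set, which $\Pi$ maps into itself. Its least element in norm satisfies $y^*=\Pi y^*$. Therefore $g=\Pi g$ and $\|g\|_2^2\ge\lambda_2R^2$.

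Let $p=P(g)$. By \eqref{eq:fenchel}, the optimality of $g$, and~\eqref{eq:step},
\[
\langle g,p\rangle\le F(p)+F^*(g)\le F(p)+F^*(g-Bp)\le\langle g,p\rangle-\tfrac12|p|^2 .
\]
So $p$ is a consensus vector. By~\eqref{eq:growth}, $g$ is a subgradient at $p$. As $g$ is orthogonal to consensus vectors, \eqref{eq:growth} also shows that $p$ is the unique solution $p^*$.

If $g'$ is any subgradient at $p^*$, then \eqref{eq:growth} with $y=g'$ and $x=p^*$ forces $P(g')=p^*$. By~\eqref{eq:kl}, a Gibbs plan is the only optimal plan for its marginals. Thus $g$ and $g'$ have the same Gibbs plans, and $g'-g$ has constant blocks. It follows that $g=\Pi g'$ and $\|g\|_2\le\|g'\|_2$.

Finally, taking logarithms in~\eqref{eq:gibbs} gives $g=\gamma\log p^*-h$, where $h^i=\gamma\log(Kv^i)$ for some nonzero $v^i\ge0$. The entries of $K$ lie in $[e^{-\|M\|_\infty/\gamma},1]$, so the entries of $h^i$ lie within $\|M\|_\infty/2$ of a constant. Since $g=\Pi g=-\Pi h$, the last bound follows.
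\end{proof}

\subsection{Algorithm and Main Results}

Algorithm~\ref{alg} is that of~\cite{U}, whose parameters are $\tau_{k-1}=1/t_k$ and $\alpha_k=t_k/L$. We correct one misprint. The output weights in~\cite{U} sum to $1/2$, which puts the output outside $\Delta^m$. We double them, in agreement with~\cite{Anikin}.

\begin{algorithm}[ht]
\caption{Distributed computation of the WB~\cite{U}}\label{alg}
\begin{algorithmic}[1]
\STATE Set $w_0=z_0=0$, $t_k=(k+1)/2$ and $T_k=t_1+\dots+t_k=k(k+3)/4$.
\FOR{$k=1,\dots,N$}
\STATE $y_k=w_{k-1}+(z_{k-1}-w_{k-1})/t_k$
\STATE $p_k=P(y_k)$; agent $i$ sends $p_k^i$ to its neighbors
\STATE $w_k=y_k-Bp_k$ and $z_k=z_{k-1}-t_kBp_k$
\ENDFOR
\STATE Output $w_N$ and $\bar p_N=T_N^{-1}\sum_{k=1}^Nt_kp_k$.
\end{algorithmic}
\end{algorithm}

Theorem~3 of~\cite{U} asserts, for $\varepsilon>0$, that
\begin{equation}\label{eq:goal}
F(\bar p_N)+F^*(w_N)\le\varepsilon\qquad\text{and}\qquad\|\sqrt W\bar p_N\|_2\le\varepsilon/R
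\end{equation}
whenever
\begin{equation}\label{eq:printed}
N\ge\sqrt{\frac{16G^2}{\gamma\varepsilon}\,\frac{d_{\max}}{d_{\min}}},
\end{equation}
where $G$ bounds $\|\nabla F^*\|_2$ on the ball of radius $R$ about the origin. The proof there obtains~\eqref{eq:goal} for $N\ge\sqrt{16LR^2/\varepsilon}$, and then substitutes $R^2\le G^2/d_{\min}$. We prove the following.

\begin{theorem}\label{thm:main}
For every $N\ge1$, the outputs of Algorithm~\ref{alg} satisfy
\begin{equation}\label{eq:main}
F(\bar p_N)+F^*(w_N)\le0\qquad\text{and}\qquad\|\sqrt W\bar p_N\|_2\le\frac{8LR}{N(N+3)} .
\end{equation}
Hence \eqref{eq:goal} holds for $N\ge\sqrt{8LR^2/\varepsilon}$. In particular, it holds for
\begin{equation}\label{eq:count}
N\ge\sqrt{\frac{8G_*^2}{\gamma\varepsilon}\,\frac{d_{\max}}{\lambda_2}},
\end{equation}
where $G_*$ bounds the norm of some subgradient of $F$ at $p^*$. One may always take $G_*=\sqrt{mn}\,\|M\|_\infty/2$.
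\end{theorem}

\begin{proof}
Lines 3 and 5 of the algorithm give
\begin{equation}\label{eq:z}
z_k=w_{k-1}+t_k(w_k-w_{k-1}),
\end{equation}
and therefore $y_{k+1}-w_k=\frac{k-1}{k+2}(w_k-w_{k-1})$. So $z_k=-Bs_k$ and $w_k-w_{k-1}=-Bu_k$, where
\[
s_k=s_{k-1}+t_kp_k,\qquad u_k=\tfrac{k-2}{k+1}\,u_{k-1}+p_k,\qquad s_0=u_0=0 .
\]
Write $T_k=t_k^2+r_k$ with $r_k=(k-1)/4$. By~\eqref{eq:z},
\[
T_kw_k-T_{k-1}w_{k-1}=t_kz_k+r_k(w_k-w_{k-1})=-B(t_ks_k+r_ku_k).
\]
Take $T_k$ times~\eqref{eq:step} at $(p_k,w_k)$, subtract $T_{k-1}$ times~\eqref{eq:fenchel} at $(p_k,w_{k-1})$, and complete two squares:
\begin{align*}
t_kF(p_k)+T_kF^*(w_k)-T_{k-1}F^*(w_{k-1})
&\le-\langle t_ks_k+r_ku_k,Bp_k\rangle+\tfrac12(t_k^2+r_k)|p_k|^2\\
&=\tfrac12\big(|s_k-t_kp_k|^2-|s_k|^2\big)+\tfrac12r_k\big(|u_k-p_k|^2-|u_k|^2\big)\\
&\le\tfrac12\big(|s_{k-1}|^2-|s_k|^2\big)+\tfrac12\big(r_{k-1}|u_{k-1}|^2-r_k|u_k|^2\big).
\end{align*}
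The last line uses $(k-1)\big(\frac{k-2}{k+1}\big)^2\le k-2$ for $k\ge2$, and $u_0=0$ for $k=1$.

Sum over $k=1,\dots,N$ and divide by $T_N$. Since $F$ is convex, $T_0=0$, $r_N\ge0$ and $s_N=T_N\bar p_N$, we get
\[
F(\bar p_N)+F^*(w_N)\le-\frac{T_N}{2L}\|\sqrt W\bar p_N\|_2^2 .
\]
On the other hand, $w_N\in\range W$, so
\begin{equation}\label{eq:lower}
F(\bar p_N)+F^*(w_N)\ge F(\bar p_N)+F^*(g)\ge\langle g,\bar p_N\rangle\ge-R\|\sqrt W\bar p_N\|_2 .
\end{equation}
These two bounds give~\eqref{eq:main}. The count~\eqref{eq:count} and the choice of $G_*$ follow from Lemma~\ref{lem:radius}.
\end{proof}

Combining two inequalities per round with growing weights is standard~\cite{N83,AO,Pena}. The usual recursion for the step sizes makes $r_k=0$. For the steps of~\cite{U}, the second square absorbs the excess $r_k$, and this yields a nonpositive gap at the last dual iterate. Weighted squared increments of this kind are also used in~\cite{CD}, to prove convergence of the iterates.

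The unregularized result~\cite[Theorem~4]{U} follows with the same correction. Let $F_0$ denote $F$ with $\gamma=0$.

\begin{corollary}
Let $\gamma=\varepsilon/(4m\log n)$. For every $N\ge1$ and every consensus vector $x\in\Delta^m$, we have $F_0(\bar p_N)\le F_0(x)+\varepsilon/2$. If $N\ge(8G_*/\varepsilon)\sqrt{m\log n\cdot d_{\max}/\lambda_2}$, then also $\|\sqrt W\bar p_N\|_2\le\varepsilon/(2R)$.
\end{corollary}

\begin{proof}
The entropy of a plan lies in $[0,2\log n]$, so $F\le F_0\le F+\varepsilon/2$. Since $\langle w_N,x\rangle=0$, \eqref{eq:main} and~\eqref{eq:fenchel} give $F(\bar p_N)\le-F^*(w_N)\le F(x)$. This proves the first claim. The second is Theorem~\ref{thm:main} with accuracy $\varepsilon/2$.
\end{proof}

\section{Sharpness and Examples}\label{sec:examples}

We now show that the difference between \eqref{eq:printed} and~\eqref{eq:count} is not a loss in our argument.

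\subsection{A Matching Lower Bound}

\begin{theorem}\label{thm:sharp}
On every instance, $\limsup_{N\to\infty}N^2\|\sqrt W\bar p_N\|_2\ge4LR$. The implication $\eqref{eq:printed}\Rightarrow\eqref{eq:goal}$ holds if $R^2\le2G^2/d_{\min}$, and it fails for arbitrarily small $\varepsilon$ if $R^2>4G^2/d_{\min}$.
\end{theorem}

\begin{proof}
Put $\hat z_k=-(T_k/L)\sqrt W\bar p_k$. Then $z_k=\sqrt W\hat z_k$, and $\|\hat z_k\|_2\le2R$ by~\eqref{eq:main}. Equation~\eqref{eq:z} reads $k(k+1)w_k-(k-1)k\,w_{k-1}=2kz_k$. Hence $w_N=\sqrt W\hat w_N$ for the weighted average
\[
\hat w_N=\sum_{k=1}^N\frac{2k}{N(N+1)}\,\hat z_k .
\]
By \eqref{eq:main} and~\eqref{eq:lower}, $0\le F^*(w_N)-F^*(g)\le R\|\sqrt W\bar p_N\|_2\to0$. So every cluster point of the bounded sequence $\hat w_N$ solves the dual problem and has norm at least $R$. Therefore $\limsup_k\|\hat z_k\|_2\ge R$, which is the first claim.

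If $R^2\le2G^2/d_{\min}$, then \eqref{eq:printed} implies $N\ge\sqrt{8LR^2/\varepsilon}$, and Theorem~\ref{thm:main} applies. Conversely, $\varepsilon=16LG^2/(d_{\min}N^2)$ satisfies~\eqref{eq:printed}. If \eqref{eq:goal} holds with this $\varepsilon$ for all large $N$, the first claim gives $4LR^2\le16LG^2/d_{\min}$.
\end{proof}

In particular, Theorem~\ref{thm:main} yields the whole printed statement on every instance for which the estimate $R^2\le G^2/d_{\min}$ used in~\cite{U} is true.

\subsection{Point Masses on a Path}

Take a path with an even number $m$ of nodes, so that $d_{\min}=1$. Let $n=2$ and $M=\left(\begin{smallmatrix}0&c\\c&0\end{smallmatrix}\right)$ with $c>0$. This is the squared distance on $\{0,\sqrt c\}$. The left half of the agents hold $(1,0)$ and the right half hold $(0,1)$. Since $F^*$ is a supremum of affine functions with slopes in $\Delta^m$, the value $G=\sqrt m$ satisfies the hypothesis of~\cite{U}.

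Here $P_{q^i}(y)$ is proportional to $\exp((y-Mq^i)/\gamma)$. As $P(g)$ is a consensus vector, the blocks $g^i-Mq^i$ agree up to multiples of $\one$. Thus $g=\Pi g=\Pi\big((Mq^i)_{i=1}^m\big)$, that is, $g^i=\frac c2(-1,1)$ on the left half and $g^i=\frac c2(1,-1)$ on the right half. If $Wv=g$, then $y^*=\sqrt Wv$ and $v^j-v^{j+1}=g^1+\dots+g^j$. Consequently,
\[
\|g\|_2^2=\frac{c^2m}{2},\qquad
R^2=\frac{c^2}{2}\sum_{j=1}^{m-1}\min(j,m-j)^2=\frac{c^2m(m^2+2)}{24}.
\]

For $m=10$ and $c=1$, we have $R^2=42.5>40=4G^2/d_{\min}$. By Theorem~\ref{thm:sharp}, the printed consensus claim fails for every $\gamma>0$. Here $G$ also bounds $\|g\|_2$, so reading $G$ as a bound on the primal gradient does not repair the claim.

For $m=2$ and $c=5$, we have $R^2=12.5>8=4G^2/d_{\min}$, and the claim fails again. Here $\lambda_2=2>d_{\min}$, so replacing $d_{\min}$ by $\lambda_2$ does not repair it either. Both changes made in~\eqref{eq:count} are needed.

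The failure does not depend on how~\cite{U} is read. One might keep the halved output weights, or replace $R$ in~\eqref{eq:goal} by the block norm $\|g^i\|_2$, which is also called $R$ at one place in~\cite{U}. For $c=1$, the same argument would then require $R=O(m)$, whereas $R$ grows like $m^{3/2}$.

\section{Discussion and Conclusions}\label{sec:end}

The rate of Algorithm~\ref{alg} follows from the upper bound~\eqref{eq:step}, the lower bound~\eqref{eq:fenchel}, and one telescoping sum. The duality gap is never positive. The consensus error is at most $8LR/N^2$, and on no instance with $R>0$ can the constant be taken below $4$. The resulting round count depends on the graph through $d_{\max}/\lambda_2$, which cannot be replaced by $d_{\max}/d_{\min}$.

The proof of~\eqref{eq:main} uses the entropy only through the convexity of $F$ and the growth bound~\eqref{eq:growth}. It therefore applies to any regularizer with these two properties for which a dual solution exists. It does use one fixed symmetric matrix $W$, so directed and time-varying networks are not covered.

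\end{document}
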